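# The Shortest Path Problem with Crossing Costs on Progressive Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *shortest path problem with crossing costs* (SPPCC), which models flight planning with overflight charges, on plane networks that are *progressive*: every arc advances in one fixed direction. We show that any mixture of flat rates, linear flown-distance charges and linear great-circle charges can then be optimized exactly by one minimum cut computation, however many airspaces there are and however they overlap. This requires that great-circle airspaces be convex and that flat-rate airspaces be connected within the strip between origin and destination. Conversely, every nondecreasing tariff that is not affine is APX-hard on such networks, already for disjoint rectangles.

We also consider all plane digraphs in which no directed cycle separates origin from destination, in particular all acyclic ones. For flat rates on connected regions and linear flown-distance charges, we give a deterministic $(2+\varepsilon)$-approximation. The constant 2 is optimal under the Unique Games Conjecture.

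## 1 Introduction

In this work, we determine which overflight tariffs can be optimized exactly when the airway network is planar, routes never turn back, and airspaces are convex. The underlying problem is the SPPCC of Blanco, Borndörfer, Hoàng, Kaier, Schlechte and Schlobach [4]. A path pays a weight for each of its arcs and a charge for each region that it uses. The charge depends either on the distance flown in the region or on the direct distances between the points of entry and exit.

In [4], regions are arbitrary sets of arcs, and most variants are NP-hard. This includes flat rates, and it includes linear entry–exit charges even on acyclic graphs. The latter are solved there for laminar families and for bounded overlap, in time exponential in the overlap. A follow-up paper [5] develops a linearization heuristic.

The flat-rate case is also studied as *obstacle removal*. In the plane it is NP-hard for convex obstacles [7], and further hardness results appear in [2, 6]. For connected obstacles and undirected movement, the best published guarantee that we know is the constant factor of Kumar, Lokshtanov, Saurabh and Suri [12]. Kumar, Lai and Arora [13] count the obstacles needed to cross an open belt by a flow computation, and Bereg and Kirkpatrick [3] obtain a factor 2 for unit disks. These results treat neither one-way arcs nor entry–exit charges.

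Our contributions are the following.

- For progressive plane networks:
  1. The *Multi-Layer-Cut Algorithm*, which solves any mixture of affine tariffs exactly, with no bound on overlaps or on the number of entries into a region. Regions with entry–exit charges must be convex. Regions with flat rates must be connected within the strip between origin and destination (Theorem 1).
  2. A dichotomy for convex airspaces: under either notion of distance, every tariff that is not affine is APX-hard (Theorem 3).
  3. Proofs that dropping planarity, convexity or connectivity within the strip makes the problem NP-hard (Propositions 1 and 2).
- For plane digraphs in which no directed cycle separates origin from destination, with flat rates on connected regions and linear flown-distance charges:
  1. The *Wall-Search Algorithm*, which returns a path costing at most the optimum plus $1+\varepsilon$ times the flat rates of an optimal path (Theorem 2).
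  2. A matching lower bound, by the usual reduction from vertex cover (Proposition 2).

The three affine tariffs are the main ones in practice. According to [4], Europe and the USA charge linearly by great-circle distance, Brazil and Iran charge linearly by flown distance, and about 70 countries charge a flat rate. One flight can meet all three models. Great-circle charges are awkward because the price of an exit depends on an entry made long before, and a labeling algorithm must remember one entry per open airspace. We instead give each airspace its own copy of the route and couple the copies by implications between binary variables.

We use several classical tools. Planar paths are described by labels on faces, following Hassin [8] and Khuller, Naor and Klein [11]. Systems of implications are solved by Picard's reduction to minimum cut [15]. The auxiliary layers are inspired by the coarse graph of [4], and the final averaging in Theorem 2 is Baker's shifting technique [1].

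Section 2 sets up the model. Section 3 contains the two algorithms, and Section 4 the hardness results.

## 2 Combinatorial Model

Let $D=(V,A)$ be a digraph with $n$ nodes, origin $s$, destination $t$ and arc weights $\varphi_a>0$. We assume that an $(s,t)$-path exists. We are given a distance function $d\ge 0$ and a family $\mathcal R=\mathcal R^F\,\dot\cup\,\mathcal R^G$ of arc sets, called *regions*. Each region $R$ has a nonnegative, nondecreasing *tariff* $f_R$.

If a path $p$ uses no arc of $R$, its crossing cost $\gamma_R(p)$ is zero. Otherwise $\gamma_R(p)=f_R(x)$, where:

- for $R\in\mathcal R^F$ (*flown distance*), $x$ is the sum of $d_a:=d(u,v)$ over the arcs $a=(u,v)$ of $p\cap R$;
- for $R\in\mathcal R^G$ (*great-circle distance*), $x$ is the sum of $d(u,v)$ over the maximal subpaths of $p$ in $R$, where $u$ and $v$ are the ends of the subpath.

**Definition 1** ([4]). *The SPPCC asks for an $(s,t)$-path minimizing*
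$$c(p)=\sum_{a\in p}\varphi_a+\sum_{R\in\mathcal R}\gamma_R(p).$$

A tariff is *affine* if $f_R(x)=\beta_R+\alpha_Rx$ with $\alpha_R,\beta_R\ge0$. We call $\beta_R$ the *flat rate* and write $\beta(p)$ for the sum of the flat rates of the regions used by $p$. As observed in [4], linear flown-distance charges can be moved to the arcs. We therefore put
$$\varphi'_a:=\varphi_a+d_a\sum_{R\in\mathcal R^F:\,a\in R}\alpha_R .$$

A digraph is *plane* if it is drawn without crossings. For a region $R$ of a plane digraph, let $F(R)$ be the set of faces incident with its arcs. We call $R$ *connected* if the dual edges of its arcs form a connected graph on $F(R)$. The arcs meeting a path-connected subset of the plane always form a connected region.

**Definition 2.** *A network is* progressive *if its nodes are rational points of the plane and each arc is a straight segment directed towards a larger first coordinate.*

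We delete the nodes that lie on no $(s,t)$-path. A progressive network then lies in the closed vertical strip $\Sigma$ between $s$ and $t$.

On such networks we assume that $d$ is a metric on the plane that is additive along straight segments. Examples are the Euclidean distance and the great-circle distance on an open hemisphere, viewed through the gnomonic projection. Tariffs are then evaluated only at positive arguments. If airways cross and turning at the crossings is allowed, adding the crossings as nodes makes the network plane.

An *airspace* is a closed polygon $K$ with a node wherever an airway meets its border. Precisely, each arc either lies in the interior of $K$ apart from its ends, or meets $K$ at most in its ends. The arcs of the first kind form the region of $K$. This region is *convex* if $K$ is convex.

Suppose that $s$ and $t$ lie on a common face of a plane digraph. We draw a *return arc* $e=(t,s)$ through this face, which splits it in two. In a progressive network, $e$ is drawn below the convex hull of the nodes. A region is *strip-connected* if it is connected in $D+e$. In a progressive plane network this holds whenever the interior of its airspace meets $\Sigma$ in a connected set. In particular, convex regions are strip-connected.

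**Example 1.** Given a graph $G$, arrange one diamond for each edge $uv$ in a row from $s$ to $t$. Put the upper branch of the diamond in region $R_u$ and the lower branch in $R_v$. All arcs lie on the outer face, so all regions are connected. A region containing both upper and lower branches corresponds to an airspace that passes behind $s$. It is not strip-connected.

For an arc $a$, let $l(a)$ and $r(a)$ be the faces of $D+e$ on its left and right. A *labeling* is a map $\lambda$ from these faces to $\{0,1\}$ such that
$$\lambda(r(e))=1,\qquad\lambda(l(e))=0,\qquad x_a:=\lambda(r(a))-\lambda(l(a))\ge0\quad\text{for all }a\in A.\tag{1}$$

**Lemma 1.**

1. *For every labeling, the arcs with $x_a=1$ contain an $(s,t)$-path. If $D$ is acyclic, they form one.*
2. *The incidence vector of every $(s,t)$-path is the vector $x$ of a labeling.*
3. *A strip-connected region $R$ contains an arc with $x_a=1$ if and only if $\lambda$ is not constant on $F(R)$.*

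**Proof.** Label differences sum to zero around each node. Hence $x$ is an integral $(s,t)$-flow of value one, which gives the first claim. For the second, give label 1 to the faces on the right of the closed curve formed by the path and $e$. In a progressive network these are the faces below the path. The third claim follows from the connectivity of the dual edges of $R$. ∎

We count additions and comparisons of cost coefficients as single operations. If the distances are irrational, rounding the coefficients gives any additive error $2^{-b}$ in time polynomial in $b$ and the input size.

## 3 Algorithms

### 3.1 Multi-Layer-Cut Algorithm for affine tariffs on progressive plane networks

For each great-circle airspace, the algorithm builds a *layer*: a copy of the network in which the airways inside the airspace are replaced by all straight chords between its border nodes. A route in this layer pays for the length of its chord pieces, which is an ordinary arc cost. We force it to agree with the real route outside the airspace. Its cheapest choice is then to fly straight from each entry to the next exit.

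Agreement of two routes is in general a hard constraint. Because of convexity, we can impose it by equating face labels.

Formally, let $\mathcal G$ be the set of regions $R\in\mathcal R^G$ with $\alpha_R>0$. Let $R\in\mathcal G$ have the convex airspace $K$. Its *border nodes* are the nodes of $D$ on the boundary of $K\cap\Sigma$. Both ends of every maximal subpath in $R$ of an $(s,t)$-path are border nodes, since each is $s$, $t$ or an end of an arc outside $R$.

Draw a chord, directed from left to right, between any two border nodes with different first coordinates. Subdivide the chords at their crossings and at border nodes, and merge coinciding pieces. Call the resulting arc set $B_R$. The layer $D_R$ has the arcs $(A\setminus R)\cup B_R$. All chords lie in $K$, so $D_R$ is a progressive plane network. It has $O(n^4)$ arcs.

We use the following binary variables:

- a labeling $\lambda$ of $D$, with flow $x$;
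- for each $R\in\mathcal G$, a labeling $\lambda_R$ of $D_R$, with flow $x^R$;
- for each nonempty region with $\beta_R>0$, two variables $\mu_R$ and $\nu_R$.

Write $l_R$ and $r_R$ for left and right faces in $D_R+e$. Besides (1) for each labeling, we require
$$\nu_R\le\lambda(f)\le\mu_R\qquad\text{for } \beta_R>0,\ f\in F(R),\tag{2}$$
$$\lambda_R(l_R(a))=\lambda(l(a)),\quad\lambda_R(r_R(a))=\lambda(r(a))\qquad\text{for }R\in\mathcal G,\ a\in A\setminus R.\tag{3}$$
The objective is to minimize
$$\sum_{a\in A}\varphi'_ax_a+\sum_{R}\beta_R(\mu_R-\nu_R)+\sum_{R\in\mathcal G}\alpha_R\sum_{b\in B_R}d_b\,x^R_b.\tag{4}$$

The objective is linear in the variables. Each constraint fixes a variable or consists of inequalities $y\le y'$ between two variables. Such a program is a minimum cut problem [15], as follows. Create a node for each variable, with the source side of the cut meaning value 1. An inequality $y\le y'$ becomes an arc $(y,y')$ of infinite capacity. A positive objective coefficient $w$ becomes an arc of capacity $w$ to the sink. A negative one becomes an arc of capacity $-w$ from the source. Fixed variables are merged with the source or the sink.

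> **Algorithm 1** Multi-Layer-Cut Algorithm
>
> **Input:** an instance as in Theorem 1. **Output:** an $(s,t)$-path.
>
> 1. Build the layers $D_R$ for $R\in\mathcal G$.
> 2. Minimize (4) subject to (1)–(3) by a minimum cut.
> 3. Return the arcs of $D$ with $x_a=1$.

**Theorem 1.** *Let $D$ be a progressive plane network with affine tariffs. Suppose that every region with $\beta_R>0$ is strip-connected and that every region $R\in\mathcal R^G$ with $\alpha_R>0$ is convex. Then Algorithm 1 solves the SPPCC exactly. It runs in polynomial time and computes one minimum cut in a graph of size $O((1+|\mathcal R|)n^4)$.*

**Proof.** The size bound follows from the construction. We compare solutions and paths in both directions.

*Every feasible solution has value at least the cost of its path.* By Lemma 1, $\lambda$ defines a path $p$ in $D$, and each $\lambda_R$ defines a path $p_R$ in $D_R$. By (2), $\mu_R-\nu_R\ge0$. By Lemma 1(3), this difference is 1 if $p$ uses $R$. So the first two sums in (4) cover the arc weights, the flown-distance charges and the flat rates.

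Let $R\in\mathcal G$. By (3), $p$ and $p_R$ use the same arcs of $A\setminus R$. Consider a maximal subpath of $p$ in $R$, from $u$ to $v$. The node $u$ is $s$ or the head of a common arc, so $p_R$ visits $u$. Likewise it visits $v$. Both paths advance in the first coordinate, so $p_R$ uses no arc of $A\setminus R$ between $u$ and $v$. By the triangle inequality, its chord pieces there have total length at least $d(u,v)$. Different subpaths correspond to disjoint parts of $p_R$. Hence the third sum covers the great-circle charges.

*Every path $p$ gives a feasible solution of value $c(p)$.* Let $\lambda$ label the faces below $p$ with 1. Let $\mu_R$ and $\nu_R$ be the maximum and minimum of $\lambda$ on $F(R)$. For $R\in\mathcal G$, obtain $p_R$ by replacing each maximal subpath of $p$ in $R$ by its chord, and let $\lambda_R$ label the faces below $p_R$ with 1. Since $d$ is additive along chords, the value of (4) is $c(p)$. It remains to check (3).

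Let $a\in A\setminus R$. Choose a vertical line that crosses $a$ and contains no node of $D$ or $D_R$. It meets $a$, $p$ and $p_R$ in single points $z$, $y$ and $y_R$.

If $y$ lies on an arc outside $R$, then $y=y_R$. Otherwise both $y$ and $y_R$ lie in $K$. By convexity, the line meets $K$ in an interval, and this interval does not contain $z$. In either case, $z$ is below, equal to or above $y$ exactly when it is so for $y_R$. Thus the points immediately above $z$ receive the same label in both networks, and so do the points immediately below. This is (3). ∎

The matrix of (1)–(3) is totally unimodular. So the linear relaxation is also an exact formulation of polynomial size.

Without great-circle charges, the argument needs no geometry. We record the version used in the next subsection.

**Corollary 1.** *Let $D$ be a plane digraph with $s$ and $t$ on a common face. Let all tariffs be affine, with $\alpha_R=0$ for $R\in\mathcal R^G$, and let all regions with $\beta_R>0$ be connected. In polynomial time one can find an $(s,t)$-path $p$ such that*
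$$c(p)\le\varphi'(q)+2\beta(q)\qquad\text{for every $(s,t)$-path }q.$$

**Proof.** The return arc splits one node of the dual graph in two. A connected region therefore falls into at most two strip-connected parts. Give each part the full flat rate. Then $q$ costs at most $\varphi'(q)+2\beta(q)$, and no path becomes cheaper. Minimize (4) subject to (1) and (2), and return a path among the arcs with $x_a=1$. By Lemma 1, this path is optimal for the modified instance. ∎

### 3.2 Wall-Search Algorithm for flat rates on networks without separating cycles

We now allow $s$ and $t$ to lie anywhere, so that routes and regions may wind around them many times. We assume only that no directed cycle has $s$ and $t$ strictly on different sides. This includes all acyclic plane networks, for example those in which every arc brings the aircraft closer to its destination.

A *wall* is a set of arcs, unused by a path, whose deletion puts the ends of the path on a common face. Given a wall, Corollary 1 applies. A wall for a whole optimal path is too long to guess, so we cut the path into blocks whose walls consist of a constant number of known pieces.

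The difficulty is that a region may be used in many blocks. We choose the wall pieces as long as possible. A region that reaches much farther than they do must then be used by the path. This lets us recognize the far-reaching regions from a few indices and pay for each only once.

Formally, delete the arcs entering $s$ or leaving $t$, and then all nodes that lie on no $(s,t)$-walk. Deleting an arc contracts its dual edge, so connected regions stay connected. After forming $\varphi'$, we keep only the nonempty regions with $\beta_R>0$.

Let $M_1=\{s\},M_2,\dots,M_N=\{t\}$ be the strong components in topological order. The *index* of a node is the number of its component. For $1\le i<N$, let $C_i$ be the set of arcs leaving $M_1\cup\dots\cup M_i$. Every $(s,t)$-path contains exactly one arc of $C_i$.

**Lemma 2.** *The dual edges of each $C_i$ form a cycle. For $i<N-1$, some face is incident with both $C_i$ and $C_{i+1}$.*

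**Proof.** Every node of index at most $i$ is reached from $s$ through such nodes. Every other node reaches $t$ through nodes of index above $i$. So both sides of $C_i$ are weakly connected, and planar duality gives the first claim.

Let $X$ and $X'$ be the sets of nodes of index at most $i$ and at least $i+2$, and let $H=D[M_{i+1}]$. The directed cycles of a strongly connected digraph span its cycle space over $\mathbb Z_2$. Each of them crosses a fixed generic curve from $s$ to $t$ an even number of times. Hence no undirected cycle of $H$ separates $s$ from $t$. So $X$ and $X'$ lie in the same face $\Phi$ of $H$.

Every face of $D$ inside $\Phi$ is incident with $X$ or with $X'$, and both kinds occur. These faces are connected to each other across arcs outside $H$. Each such arc has an end in $X\cup X'$, and this end is incident with the faces on both sides. Therefore some face is incident with both $X$ and $X'$. Its boundary is connected, so it contains arcs of both cuts. ∎

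For a region $R$, let $I(R)$ be the set of all $i$ such that a face of $F(R)$ is incident with $C_i$. The boundaries of the faces in $F(R)$ form a connected subgraph. If its least and greatest node indices are $i^-$ and $i^+$, then $I(R)$ is the interval $[i^-,i^+-1]$, which may be empty.

A *state* is a pair $(u,Y)$ of a node $u$ and a set of regions
$$Y=Y(i',i,i''):=\{R: I(R)\supseteq[i',i]\ \text{ or }\ I(R)\supseteq[i,i'']\},\qquad0\le i'<i<i''\le N.$$
The choice $i'=0$, $i''=N$ gives $Y=\emptyset$. Fix $k=\max\{2,\lceil6/\varepsilon\rceil\}$. A *candidate wall* is a union of at most $k$ regions and at most $k+1$ sets of the form $C_i\setminus\{a\}$.

> **Algorithm 2** Wall-Search Algorithm
>
> **Input:** an instance as in Theorem 2 and $\varepsilon>0$. **Output:** an $(s,t)$-path.
>
> 1. For each ordered pair of states $(u,Y)$ and $(u',Y')$:
>    - Waive the flat rates of the regions in $Y\cup Y'$.
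>    - Apply Corollary 1 to $D-Z$ for each candidate wall $Z$ such that $D-Z$ contains a $(u,u')$-path and has $u,u'$ on a common face.
>    - Keep the cheapest path found. If $u=u'$, keep the empty path.
>    - If a path was kept, create a transition between the states. Its length is the cost of this path plus $\sum_{R\in Y'\setminus Y}\beta_R$.
> 2. Find a shortest sequence of transitions from $(s,\emptyset)$ to $(t,\emptyset)$.
> 3. Concatenate the corresponding paths and return an $(s,t)$-path within this walk.

**Theorem 2.** *Let $D$ be a plane digraph in which no directed cycle separates $s$ from $t$. Let all tariffs be affine, with $\alpha_R=0$ for $R\in\mathcal R^G$, and let all regions with $\beta_R>0$ be connected. For each fixed $\varepsilon>0$, Algorithm 2 runs in polynomial time and returns a path $p$ with*
$$c(p)\le\varphi'(q)+(2+\varepsilon)\beta(q)\qquad\text{for every $(s,t)$-path }q.$$
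*In particular, it is a $(2+\varepsilon)$-approximation.*

**Proof.** There are $O(n^4)$ states and $(|A|+|\mathcal R|)^{O(k)}$ candidate walls. In any sequence of transitions from $(s,\emptyset)$, a waived region is paid for when it first enters a set $Y$. Hence $c(p)$ is at most the length of a shortest sequence. It suffices to construct a short sequence from $q$.

*Breakpoints.* Put $i_0=1$. Given $i_j<N-1$, let $i_{j+1}$ be the largest index $i$ such that either $i=i_j+1$, or some region $R_j$ unused by $q$ satisfies $I(R_j)\supseteq[i_j,i]$. The sequence ends with $i_m=N-1$. By maximality,
$$I(R)\supseteq[i_j,i_{j+2}]\quad\Longrightarrow\quad q\text{ uses }R.\tag{5}$$
Let $a_j$ be the arc of $q$ in $C_{i_j}$.

*Blocks.* Choose an offset $o\in\{0,\dots,k-1\}$. Call $j$ a *boundary* if $0<j<m$ and $j\equiv o\pmod k$. Assign to it the state $(u_j,Y_j)$, where $u_j$ is the tail of $a_j$ and
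$$Y_j=Y(i_{j-2},i_j,i_{j+2}).$$
Undefined indices are read as $0$ on the left and $N$ on the right. By (5), $q$ uses all regions of $Y_j$. The nodes $u_j$ divide $q$ into blocks, some of which may be empty.

*Walls.* Consider the block between consecutive boundaries $j<j'$. For the first block take $j=0$, and for the last take $j'=m$. Then $j'-j\le k$. Let $Z$ be the union of the sets $C_{i_h}\setminus\{a_h\}$ for $j\le h\le j'$ and of the regions $R_h$ that define steps with $j\le h<j'$. This is a candidate wall, and it is disjoint from $q$.

By Lemma 2, deleting $C_{i_h}\setminus\{a_h\}$ merges all faces incident with $C_{i_h}$. The merged faces for $h$ and $h+1$ coincide in $D-Z$. This follows from Lemma 2 if $i_{h+1}=i_h+1$, and otherwise from the deletion of $R_h$. Both ends of the block lie on this face. By Corollary 1, the path kept for the transition costs at most the weight $\varphi'$ of the block plus twice its unwaived flat rates.

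*Accounting.* The weights of the blocks sum to $\varphi'(q)$, and regions unused by $q$ contribute nothing to our bound. Let $R$ be used by $q$. Say that $R$ *spans* a boundary $j$ if $i_j\in I(R)$.

The boundaries spanned by $R$ are consecutive. If $q$ uses an arc of $R$ before $u_j$, the tail of that arc has index at most $i_j$. If it uses one after $u_j$, the head has index above $i_j$. Consequently, if $R$ spans no boundary, it is used in only one block. Otherwise it is used only in blocks adjacent to boundaries that it spans.

If $R$ spans two or more boundaries, then $R\in Y_j$ for all of them, because $k\ge2$. This leaves three cases.

1. The region belongs to some $Y_j$. Then it belongs to $Y_j$ exactly at the boundaries that it spans. It is paid for once and waived in every block that uses it. It contributes $\beta_R$.
2. The region spans no boundary. It contributes at most $2\beta_R$.
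3. The region spans exactly one boundary $j$, and $R\notin Y_j$. It contributes at most $4\beta_R$.

In the third case, $I(R)$ contains no breakpoints other than $i_{j-1},i_j,i_{j+1}$. So for a fixed region this case occurs for at most three of the $k$ offsets. On average over the offsets, the sequence has length at most $\varphi'(q)+(2+6/k)\beta(q)$. ∎

## 4 Complexity Analysis

In this section we show that the tariffs in Theorem 1 are the only tractable ones, and that its geometric assumptions are needed. All distances are Euclidean. We use Håstad's theorem that maximum cut is NP-hard to approximate within any fixed ratio above $16/17$ [9].

**Theorem 3.** *Fix a nondecreasing function $f:(0,\infty)\to[0,\infty)$ and either of the two distance types. Consider the SPPCC on progressive plane networks with convex airspaces that all have tariff $f$ and this distance type.*

1. *If $f$ is affine, the problem is solvable in polynomial time.*
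2. *Otherwise there is $\varepsilon_f>0$ such that finding a $(1+\varepsilon_f)$-approximate path is NP-hard. This holds even if the airspaces are pairwise disjoint axis-parallel rectangles.*

**Proof.** The first part is Theorem 1. For the second, put
$$g(z,\delta)=f(z)-2f(z+\delta)+f(z+2\delta).$$
The function $f$ has countably many discontinuities. Suppose that $g$ vanishes whenever its three arguments are points of continuity. Letting $z$ decrease to any given value shows that the right-limit function of $f$ has vanishing second differences. Being monotone, that function is affine, and hence so is $f$.

Thus $g\ne0$ at some triple of continuity points. By continuity, there are a rational $z>0$, a bounded open interval $\Delta\subset(0,\infty)$ and $g_0>0$ such that $g(z,\delta)$ has constant sign and absolute value at least $g_0$ for all $\delta\in\Delta$. These data depend only on $f$.

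Let $G$ be a graph with vertices $1,\dots,N$ and $m\ge1$ edges. Take $2m$ wide horizontal rectangles of height $h=2z/(5N)$, stacked with gaps between them. Assign two rectangles to each edge.

A *short crossing* of a rectangle is a segment of slope $\pm4/3$, which has length $5h/4$. A *long crossing* has horizontal extent $h(\tau-1/\tau)/2$ and length $h(\tau+1/\tau)/2$. We choose a rational $\tau>2$ with $O(\log N)$ bits such that the difference $\delta$ between the two lengths lies in $\Delta$.

The network consists of one gadget per vertex, placed in series from left to right. A gadget starts at a node below all rectangles. Two tracks, numbered 0 and 1, rise from it through all rectangles and meet at a node above them. We shift one track far enough to the right that they do not cross. A single track then descends through all rectangles to the next gadget. Each crossing of a rectangle is one arc, so the two distance types agree. We choose $\varphi$ so that every path has weight 1. Paths correspond to vectors $b\in\{0,1\}^N$ of track choices.

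All crossings are short, with the following exceptions for each edge $ij$.

- If $g>0$, track 1 of $i$ and track 1 of $j$ are long in the first rectangle of the edge. Both tracks 0 are long in the second.
- If $g<0$, we do the same with the two tracks of $j$ exchanged.

A path crosses each rectangle $2N$ times. Its distance there is $z$ plus $\delta$ for each long crossing. The two rectangles of $ij$ therefore cost either $f(z)+f(z+2\delta)$ or $2f(z+\delta)$. By construction, the smaller amount is paid exactly when $b_i\ne b_j$.

Let $T$ be the larger amount, which is bounded by a constant depending only on $f$. The path for $b$ costs
$$1+mT-|g(z,\delta)|\cdot\operatorname{cut}(b).$$
A $(1+\varepsilon)$-approximate path thus gives a cut within $\varepsilon(1+mT)/g_0$ of the maximum. The maximum is at least $m/2$. For sufficiently small $\varepsilon=\varepsilon_f$, the claim follows from Håstad's theorem. ∎

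In particular, the FPTAS of [4] for one region with a step tariff does not extend to arbitrarily many disjoint regions, unless P = NP. The theorem also covers the piecewise-linear and nonlinear tariffs that were left aside there.

**Proposition 1.** *The SPPCC on progressive networks is NP-hard in each of the following cases:*

1. *arcs may cross, and all airspaces are convex and charge flat rates;*
2. *arcs may cross, and all airspaces are rectangles with linear great-circle tariffs;*
3. *the network is plane, and all airspaces are simple polygons with linear great-circle tariffs.*

**Proof.** (1) We reduce from vertex cover. Let $P_i=(i,i^2)$. For the $j$-th edge $uv$, join $(3j,-5)$ to $(3j+3,-5)$ by two tracks of two segments each. The track belonging to $u$ has its tip at $P_{3j+1}$, and the track belonging to $v$ has its tip at $P_{3j+2}$. Apart from the tips, all tracks lie strictly below the parabola.

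The airspace of a vertex is the convex hull of small squares centered at its tips, and it has flat rate 1. By strict convexity of the parabola, it meets only the tracks of that vertex. Subdivide the arcs at the borders and give all tracks equal weight. The regions used by a path form a vertex cover, and every vertex cover contains the regions of some path.

(2) We reduce from maximum cut in a graph with vertices $1,\dots,N$ and $m$ edges. For vertex $i$, join $(4i,\frac12)$ to $(4i+4,\frac12)$ by two tracks of equal weight. Track $b\in\{0,1\}$ passes through $(4i+1,b)$ and $(4i+2,1-b)$.

For an edge $ij$ with $i<j$, take a tall rectangle between the first coordinates $4i+2$ and $4j+1$, and let $L$ be its width. The great-circle distance is $L$ if $b_i\ne b_j$, and $\sqrt{L^2+1}$ otherwise. Choose a rational rate $\alpha$ with
$$1\le\alpha\big(\sqrt{L^2+1}-L\big)\le1+\tfrac1{2m}.$$
Optimal paths then give maximum cuts.

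(3) We again reduce from maximum cut. For vertex $i$, track $b\in\{0,1\}$ visits
$$(10i-5,\,10i-5),\quad(10i,\,10i+b),\quad(10i+2,\,10i+b),\quad(10i+5,\,10i+5).$$
This network is plane. For an edge $ij$ with $i<j$, put $u_b=(10i+2b,\,10i+b)$ and $v_b=(10j,\,10j+b)$. The region of the edge consists of all arcs on paths from $\{u_0,u_1\}$ to $\{v_0,v_1\}$. Thickening this subnetwork and filling its holes gives a simple polygon with this region.

The segments $u_0v_0$ and $u_1v_1$ cross at the midpoint of the latter. Hence
$$\eta:=d(u_0,v_0)+d(u_1,v_1)-d(u_0,v_1)-d(u_1,v_0)>0.$$
Moreover $\eta\ge N^{-O(1)}$, since $\eta$ is a nonzero algebraic integer of degree at most 16 whose conjugates are $O(N)$.

The distance $d(u_{b_i},v_{b_j})$ is an affine function of $(b_i,b_j)$, plus $\eta/2$ if $b_i=b_j$. Give the region the rate $2/\eta$, and choose positive track weights that cancel the affine parts. The cost of a path is then a constant plus the number of uncut edges. Rounding the rates and weights to rationals, with total error below $1/4$, preserves the reduction. ∎

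Finally, we consider regions that are connected but not strip-connected. The reduction is of the kind used in [2, 6].

**Proposition 2.** *On progressive plane networks with flat rates on connected regions, the SPPCC is NP-hard. Under the Unique Games Conjecture, it is NP-hard to approximate within $2-\varepsilon$ for every fixed $\varepsilon\in(0,1)$.*

**Proof.** In Example 1, give each region flat rate 1, and choose the arc weights so that every path has weight $\varepsilon/2$. The regions used by a path form a vertex cover of $G$. The optimal cost is $\tau+\varepsilon/2$, where $\tau\ge1$ is the minimum size of a cover.

A $(2-\varepsilon)$-approximate path gives a cover of size at most $(2-\varepsilon)\tau+\varepsilon/2\le(2-\varepsilon/2)\tau$. Under the conjecture, approximating vertex cover within any fixed factor below 2 is NP-hard [10]. ∎

A recent preprint [14] states this hardness of vertex cover without the conjecture. With it, the constant 2 in Theorem 2 is optimal unless P = NP.

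## 5 Conclusions

On progressive plane networks with convex airspaces, the tractable tariffs are exactly the affine ones, unless P = NP, and all mixtures of them reduce to one minimum cut. Table 1 collects the results.

**Table 1: Overview of results**

| Network | Regions and tariffs | Result |
|---|---|---|
| Plane, progressive | Affine; great-circle regions convex; flat-rate regions strip-connected | Exact, by one minimum cut (Theorem 1) |
| Plane, progressive | Any fixed non-affine tariff; disjoint rectangles | APX-hard (Theorem 3) |
| Plane, progressive | Linear great-circle tariffs; non-convex regions | NP-hard (Proposition 1) |
| Progressive, with crossings | Flat rates or linear great-circle tariffs; convex regions | NP-hard (Proposition 1) |
| Plane, no separating directed cycle | Flat rates on connected regions; linear flown-distance charges | Factor $2+\varepsilon$ (Theorem 2); no fixed factor below 2 under the Unique Games Conjecture (Proposition 2) |

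Real airway networks have crossings without waypoints, and real airspaces are often not convex. Proposition 1 shows that either feature rules out a general exact polynomial algorithm, unless P = NP. We have not proved that Theorem 2 extends to plane digraphs with separating cycles, or to instances with linear great-circle charges.
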